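# Distributed Power Allocation with SINR Constraints: The Exact Optimum in Polynomially Many One-Bit Slots for Connected Fading Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ links that share $C$ sub-bands, choose among $Q$ equally spaced power levels, and observe only whether their own signal to interference plus noise ratio (SINR) exceeds a threshold. The goal is to satisfy as many links as possible with the least total power. Existing guarantees for trial and error learning require this optimum to be a Nash equilibrium, and their time estimates rest on approximate Markov chains. We give a decentralized algorithm that needs no equilibrium assumption. It assumes static gains, error-free feedback, a common slot counter, and a connected network, in which every proper group of usable links can jam a usable link outside it. For independent Rayleigh gains with arbitrary unknown means, it finds the exact optimum, except with probability $\delta$, in a number of slots polynomial in $K$, $C$, $Q$ and $1/\delta$. The same holds for Rice and Nakagami fading with bounded parameters. For arbitrary gains it needs $2^K$ times a polynomial, and even a centralized algorithm cannot avoid the factor $2^K$. The bounds count slots, not local computation.

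## I. Introduction

We study transmitter-receiver pairs that interfere over a common set of sub-bands and have no controller or control channel. After each slot, a transmitter learns one bit: whether its SINR was high enough. From these bits the network must choose sub-bands and powers that serve the most links at the least total power.

Our starting point is the work of Rose, Perlaza, Debbah and Le Martret [1], continued in [2], which applies trial and error (TE) learning [3], [4] to this problem. Their main result [1, Theorem 4] states that TE plays an optimum most of the time, provided that the game is interdependent, all links can be satisfied together, and some optimum is a Nash equilibrium (NE). Their extension to overloaded networks [1, Theorem 5] also ends at an NE. Convergence times are estimated on an approximate Markov chain, for equal cross gains and $C>K$.

The closest later works are the following.

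- The dynamics of [5] maximize welfare without an NE. They need interdependence, and the guarantee is asymptotic.
- The Markov approximations are refined in [6] for a collision model. There, the hitting time of the dynamics of [5] is observed to grow exponentially in $K$.
- Finite-time guarantees for equilibrium selection are given in [7], using broadcast bits and uniform exploration of all joint strategies.
- Feasible targets are met in [8] and [9], with richer feedback and without selecting which links to serve.

Even for a central controller, our problem is an integer program with unknown knapsack constraints and a membership oracle. Such programs are hard in the worst case, although average instances are observed to be approximable with few queries [10].

We make two contributions. First, for connected networks with independent fading, we reach the exact optimum in polynomially many slots, with no assumption on equilibria, feasibility or the number of sub-bands (Theorem 3). The optimum reached is an NE whenever some optimum is. We know of no earlier polynomial bound for this problem, centralized or not. Second, for connected networks with arbitrary gains, we show that the number of slots needed is $2^K$ up to polynomial factors (Theorems 2 and 4).

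The algorithm is not TE itself. It needs a common slot counter and more memory, its local computation is not polynomial, and the exponent in the slot bound is large.

Several ingredients are borrowed. Signalling through interference appears in [11], [12]. The margin argument follows the gap analysis of Beier and Vöcking [13]. The density of random subset sums goes back to Lueker [14] and is proved by Fourier methods in [15]. Representing threshold functions by small automata is used in [16], [17]. The new part is Theorem 1, which handles gains spread over arbitrary unknown scales.

Sections II and III give the model and the game. Section IV describes the algorithm, Section V contains the main results, and Section VI gives examples. Section VII concludes, and the Appendix proves Theorem 1.

## II. System Model

Link $k$ chooses an action $a_k=(p_k,b_k)$. Here $b_k\in\{1,\dots,C\}$ is a sub-band and $p_k=\Delta x_k$, with *level* $x_k\in\{0,\dots,Q-1\}$, $Q\ge2$ and $\Delta=P_{MAX}/(Q-1)$. Let $g_{k,l}^{(b)}$ be the power gain from transmitter $l$ to receiver $k$ on sub-band $b$. The gains do not change over time. Link $k$ is *satisfied* if

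$$
SINR_k(\mathbf a)=\frac{p_k\,g_{k,k}^{(b_k)}}{\sigma^2+\sum_{l\ne k:\,b_l=b_k}p_l\,g_{k,l}^{(b_k)}}>\Gamma, \tag{1}
$$

where $\sigma^2,\Gamma>0$. This bit is its only observation. A *solution* is a configuration $\mathbf a$ that

$$
\text{maximizes the number of satisfied links and, subject to this, minimizes }\textstyle\sum_kp_k. \tag{2}
$$

A link is *live* if some action satisfies it when all others are silent.

**Definition 1 (Connected network).** A set $J$ of links *jams* $k\notin J$ if some action $(p,b)$ satisfies $k$ when it is alone, but not when all links of $J$ transmit at $P_{MAX}$ on $b$. The network is *connected* if every nonempty proper subset of the live links jams some live link outside it.

**Definition 2 (Regular fading).** Let $\nu\ge0$. A positive random variable is *$\nu$-regular* if it has a density $\rho$ such that $\rho(g)g^{-\nu}$ is nonincreasing. The fading is $\nu$-regular if all gains are independent and $\nu$-regular.

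Regularity is invariant under scaling, so the path losses are arbitrary. Rayleigh fading has $\nu=0$. Nakagami fading with $m\ge1$ has $\nu=m-1$, and Rice fading with factor $K_R$ has $\nu=K_R/4$.

A $\nu$-regular law is a mixture of densities proportional to $g^\nu$ on intervals $(0,z)$. Checking each of these gives, for all $u>0$ and $\eta\in(0,1)$,

$$
\Pr\big((1-\eta)u\le g\le u\big)\le(\nu+1)\eta. \tag{3}
$$

Throughout, implied constants depend only on $\nu$, and $\log$ has base 2.

## III. Game Formulation

As in [1], the utility of link $k$ is

$$
u_k(\mathbf a)=\frac1{1+\beta}\Big(1-\frac{p_k}{P_{MAX}}+\beta\,\mathbf 1\{SINR_k(\mathbf a)>\Gamma\}\Big).
$$

Any $\beta>1$ is allowed. An *efficient satisfaction equilibrium* (ESE) is a configuration in which all links are satisfied and none can stay satisfied with less power.

Interdependence requires that, at every configuration, every proper group can change the utility of an outsider. Taken literally, it fails in this game when $K\ge2$, because a silent link's utility does not depend on the others. Definition 1 takes its place.

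We call a configuration a *target* if it is a solution, and is also an NE whenever some solution is an NE.

A *candidate* is a pair $(\mathbf a,e)$ with $e\in\{0,1\}$. It has the following *requirements*.

1. Every link with $x_k>0$ is satisfied.
2. If $e=1$, link $k$ is unsatisfied after any unilateral move to a sub-band $b$ and a level $x\ge1$ such that either $x_k=0$, or $b\ne b_k$ and $x<x_k$.

A candidate is *valid* if all its requirements hold. Its *rank* is

$$
e+2\sum_{k:\,x_k>0}(KQ-x_k)\in\{0,\dots,2K^2Q-1\}.
$$

**Lemma 1.** *The configuration of a valid candidate of maximal rank is a target.*

*Proof.* Silencing an unsatisfied link saves power and harms nobody, so every solution meets requirement 1. Since $\sum_kx_k<KQ$, the rank orders valid candidates by the number of satisfied links, then by power, then by $e$.

At a solution, a deviation is profitable exactly when a silent link becomes satisfied or a satisfied link stays satisfied with less power. The latter cannot happen on the link's own sub-band, by optimality. Hence a solution $\mathbf a$ is an NE if and only if $(\mathbf a,1)$ is valid. ∎

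## IV. Algorithm Description

All links run the same program. They know $K,C,Q,\nu$, a parameter $\delta\in(0,1)$ and the slot number, and they have private random bits. Let $N$ be the least power of two that is at least $12(\nu+1)K^3CQ/\delta$ and at least a large constant $N_0(\nu)$.

### A. Signalling

Each link draws a label uniformly from $\{1,\dots,L\}$, where $L=\lceil3K^2/\delta\rceil$. The labels are distinct except with probability $\delta/3$. Each label is given $CQ$ slots in which its owner tries every action alone. Links that are not live then stay silent forever.

To compute the OR of private bits, the live links holding a 1 become *alarmed*. There follow $K$ rounds, each with one slot for every label and action $(p,b)$. In that slot:

- the alarmed links transmit at $P_{MAX}$ on $b$;
- the owner of the label, if live and not alarmed, plays $(p,b)$;
- all other links are silent.

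The owner becomes alarmed if it is unsatisfied although this action satisfied it when alone.

Suppose that the network is connected and the labels are distinct. If no link starts alarmed, none becomes alarmed. Otherwise each round alarms a new link until all live links are alarmed. Thus every live link learns the OR in $KLCQ$ slots.

With $L$ such operations the live links learn which labels they use, and number themselves. Any live link can then announce a bit to the others. A *test* plays a configuration for one slot and announces all the feedback bits. The first link announces any random choices, and ties are broken lexicographically. The live links can therefore all run the same centralized procedure, at $N^{O(1)}$ slots per test. The remaining phases involve only live links.

### B. Trials

Fix a link $k$, a sub-band $b$ and a level $x\ge1$. Let $y$ list the levels of the other links on $b$, with 0 for those that are elsewhere. By (1), link $k$ is satisfied exactly when

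$$
I:=\sum_{l\ne k}\Delta\,g_{k,l}^{(b)}y_l<\theta:=\frac{\Delta x\,g^{(b)}_{k,k}}{\Gamma}-\sigma^2. \tag{4}
$$

A test evaluates this bit at any chosen $y$. For each triple $(k,b,x)$, the links run the procedure of Theorem 1 below. It returns a list of sets of vectors $y$, called *cells*. The set of all vectors is added to the list.

A *guess* is a cell together with a bit. It asserts that the feedback equals this bit throughout the cell. Initially both guesses are kept for every cell.

### C. Errors

Every requirement prescribes the feedback bit for some triple $(k,b,x)$ at some vector $y$. A candidate is *plausible* if each of its requirements is asserted by a remaining guess.

The links test the requirements of a plausible candidate of maximal rank. If all hold, its configuration becomes the *incumbent* and the phase ends. Otherwise they delete the guesses that the tests contradict, and repeat.

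Each failure deletes at least one guess, and the silent candidate with $e=0$ is always plausible and valid. The phase therefore ends after $N^{O(1)}$ tests.

### D. Background search

The incumbent is now played, except in one slot out of every $\lceil1/\delta\rceil$. These slots are used for the following search.

For each sub-band $b$ and set $S$ of links, start the links of $S$ at level 1 on $b$. Repeatedly raise the level of each unsatisfied one by one, as in standard power control [18]. Stop when all are satisfied or a level would exceed $Q-1$. If all are satisfied, also test each other link joining $b$ at each level.

When the search ends, the links play forever a valid candidate of maximal rank among those assembled from the level vectors found.

### E. Algorithm properties

The trial phase rests on the following result.

**Theorem 1.** *Let $v_1,\dots,v_{K'}$, with $K'\le K$, be independent and $\nu$-regular, with unknown laws. Let $f(y)=\mathbf 1\{v\cdot y<1\}$ on $\{0,\dots,Q-1\}^{K'}$, and let $N\ge\max(N_0,2KQ)$ be a power of two. There is a randomized procedure such that:*

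1. *whatever the answers, it makes $N^{O(1)}$ queries to $f$ and outputs $N^{O(1)}$ cells;*
2. *with probability at least $1-2/N$, every $y$ with $|v\cdot y-1|>1/N$ lies in a cell on which $f$ is constant.*

The procedure does not say which cells are the right ones. The error phase finds that out as needed.

## V. Main Results

Let $T_0=(KCQ/\delta)^\kappa$, where $\kappa=\kappa(\nu)$ is a sufficiently large constant.

### A. Working point properties

**Theorem 2.** *For every connected network, with probability at least $1-\delta$, the algorithm plays one fixed target in every slot after $2^KT_0$.*

*Proof.* Assume that the labels are distinct. The first three phases take $N^{O(1)}$ slots. The search makes at most $2KQ\cdot C2^K$ tests, so it ends before slot $2^KT_0$.

Fix $b$ and $S$, and let $x^\circ$ be any level vector that satisfies all of $S$. If the current vector is at most $x^\circ$, a link with $x_k=x_k^\circ$ is satisfied and is not raised. The current vector therefore never exceeds $x^\circ$. So the search finds the componentwise least satisfying vector whenever one exists.

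Every solution uses these least vectors on all sub-bands. The tests performed determine the validity of every candidate assembled from them. Lemma 1 completes the proof. ∎

**Corollary 1.** *If, in addition, all links can be satisfied together and some solution is an NE, the final configuration is a solution, an NE and an ESE.*

Indeed, staying satisfied with less power would be a profitable deviation. This is the conclusion of [1, Theorem 4]. Theorem 2 also covers networks in which no solution is an NE.

### B. Convergence analysis

Our main theorem shows that, under fading, the background search is almost never needed.

**Theorem 3.** *Let the fading be $\nu$-regular. Outside an event of probability at most $\delta$ over the gains and the random bits, the following holds if the network is connected. The error phase ends by slot $T_0$, and its incumbent is a target.*

After slot $T_0$, a target is thus played in all slots except at most one in every $\lceil1/\delta\rceil$. If the background search is omitted, it is played in every slot. The exponent does not depend on the path losses, on $\Gamma$ or on $\sigma^2$.

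We first show that some optimal candidate has a margin. Put $\eta=1/N$. A requirement for $(k,b,x)$ with interference $I$ has the form $g>z$ or $g\le z$, where $g=g_{k,k}^{(b)}$ and $z=\Gamma(\sigma^2+I)/(\Delta x)$. We say that it holds *robustly* if $(1-\eta)g>z$ or $(1+\eta)g<z$, respectively. In the notation of (4), these imply $I<(1-\eta)\theta$ and $I>(1+\eta)\theta$, respectively.

**Lemma 2.** *Except with probability $4(\nu+1)K^3CQ/N$, some valid candidate of maximal rank meets all its requirements robustly.*

*Proof.* Fix a rank and order the $KC$ direct gains. Let $E_h$ be the event that some valid candidate of this rank meets robustly all requirements involving the first $h$ direct gains.

Condition on all gains except the $h$-th direct gain $g$. In a given candidate, the requirements involving $g$ are either one lower bound or only upper bounds. The other requirements do not depend on $g$. Hence there are $z_1,z_2\in[0,\infty]$ such that

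$$
E_{h-1}=\{g>z_1\}\cup\{g\le z_2\},\qquad E_h=\{(1-\eta)g>z_1\}\cup\{(1+\eta)g<z_2\}.
$$

By (3), $\Pr(E_{h-1}\setminus E_h)\le2(\nu+1)\eta$. Sum over the $KC$ values of $h$ and the $2K^2Q$ ranks. ∎

*Proof of Theorem 3.* Consider the centralized procedure with error-free announcements. The algorithm coincides with it when the network is connected and the labels are distinct.

Condition on the direct gains, which fix the live links and the thresholds $\theta$. For a triple with $\theta>0$, apply Theorem 1 to $v_l=\Delta g_{k,l}^{(b)}/\theta$. For $\theta\le0$ the feedback is constant, and the added cell yields a correct guess. So, except with probability $2KCQ/N$, every robust requirement of a live link is asserted by a correct guess.

Correct guesses are never deleted. The candidate of Lemma 2 therefore stays plausible, and the error phase ends with a valid candidate of at least its rank. By Lemma 1, the incumbent is a target.

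The label, covering and margin failures each have probability at most $\delta/3$. The phases take $N^{O(1)}\le T_0$ slots. ∎

Some hypothesis on the gains is necessary for a polynomial bound. The proof uses a hidden set, a standard device for membership queries (see [10], [16]).

**Theorem 4.** *Let $K\ge4$, $C\ge1$ and $Q\ge2$. For every randomized algorithm, even a centralized one that sees all feedback bits, there is a connected network on which it plays a solution within $t$ slots with probability at most $tK2^{1-K}$.*

*Proof.* Set the direct gains to 0 outside sub-band 1. On sub-band 1, give them a common value $g$ with $(Q-2)\Delta g\le\Gamma\sigma^2<(Q-1)\Delta g$. A link can then be satisfied only at full power on sub-band 1, with a common threshold $\theta>0$. Set all cross gains to and from link $K$ to $\theta/\Delta$. Link $K$ then jams, and is jammed by, every other link, so the network is connected.

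Choose $S\subseteq\{1,\dots,K-1\}$ uniformly among the sets of size $\lfloor K/2\rfloor$. Put $u=(|S|-1)(Q-1)$ and $\xi=1/(2u)$. Let the remaining cross gains be $\mu(1-\xi)$ inside $S$ and $\mu$ otherwise, where $\mu\Delta\,(u-\xi(u-\tfrac12))=\theta$.

Suppose that link $K$ is absent from sub-band 1, and consider a link at full power there. Let $X$ be the total level of its interferers. Let $X_S\le u$ be the part due to $S$ if the link belongs to $S$, and $X_S=0$ otherwise. The link is satisfied exactly when

$$
X-\xi X_S<u-\xi(u-\tfrac12),
$$

that is, when $X\le u-1$ or $X=X_S=u$.

The feedback therefore does not depend on $S$ until the links on sub-band 1 are exactly those of $S$, all at full power. Every solution has this form. So $t$ slots succeed with probability at most $t/\binom{K-1}{\lfloor K/2\rfloor}\le tK2^{1-K}$, and some fixed $S$ attains this bound. ∎

## VI. Examples

*Connected networks.* At the least level that satisfies link $k$ alone on $b$, we have $\theta\le\Delta g_{k,k}^{(b)}/\Gamma$. Hence $l$ alone jams $k$ if $\Gamma(Q-1)g_{k,l}^{(b)}\ge g_{k,k}^{(b)}$ on a sub-band that $k$ can use. The simplified channel of [1] is thus connected whenever $\Gamma(Q-1)\ge2$.

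Next, take Rayleigh gains with one fixed mean for direct gains and one for cross gains, and let $K\to\infty$ with the other parameters fixed. By Chernoff bounds, with probability tending to one, each link alone jams $\Omega(K)$ live links. These together cause interference $\Omega(K)$ at every other receiver, whereas all direct gains are $O(\log K)$. The network is therefore connected with probability tending to one.

*Equilibria can be far from optimal.* Let $K\ge3$, $C=1$, $Q=3$ and $\Delta=\Gamma=\sigma^2=1$. For $l\ge2$ take

$$
g_{1,1}=1+\tfrac1K,\qquad g_{1,l}=\tfrac1{2K},\qquad g_{l,l}=2,\qquad g_{l,1}=3,
$$

and set the other gains to 0. This network is connected. Link 1 is always satisfied at level 2, so it transmits at every NE, and then no other link is satisfied. Every NE serves one link, while the algorithm ends up serving $K-1$.

*Connectivity cannot simply be dropped.* Take two links and two sub-bands. Suppose that link 1 receives no interference, and that link 2 can use only one sub-band, and only if link 1 avoids it. The feedback of link 1 does not reveal which sub-band this is. No decentralized algorithm solves both instances.

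## VII. Conclusion

In a connected network with static, independent, regular fading, one feedback bit per slot suffices to find the exact optimum in polynomially many slots, whether or not it is an equilibrium. Without the fading hypothesis, $2^K$ slots are necessary and sufficient up to polynomial factors. We leave open whether a small exponent is achievable, and whether the common slot counter can be removed.

## Appendix: Proof of Theorem 1

Random subsets of light interferers have finely spaced total weights, so they can serve as a ruler for measuring other interferers. Some scales provide no ruler. We show that these scales contain only $O(\log N)$ items altogether, few enough to be guessed.

### A. Items and octaves

Write $Q-1$ as a sum of terms $\gamma$: the powers $1,2,\dots,2^{h-1}$ and possibly a remainder below $2^h$. Every level is a sum of some of these terms. For each $l$ and each term $\gamma$, draw $J$ uniformly from $\{0,\dots,\gamma\}$. Create two *items* of weights $Jv_l$ and $(\gamma-J)v_l$, and discard items of weight zero.

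There are $n\le N$ items, with weights $w_j$. Each set of items determines a level vector, and each level vector arises in this way. We may therefore work with sets $y$ of items and $f(y)=\mathbf 1\{w(y)<1\}$. Almost surely no set has weight exactly 1.

*Octave $i$* consists of the items with weight in $(2^{-i-1},2^{-i}]$. Let $m_i$ be its size, and let $S_i$ be the total weight of the items of weight at most $2^{-i}$. Write $\|\cdot\|$ for the distance to the nearest integer. For $s=2^{-i}$ and $t\ge1/(8s)$, put

$$
\alpha_{s,t}(w)=\|tw\|^2\,\mathbf 1\{w\le s/2\},\qquad \omega_{s,t}(w)=\min(1,t^2w^2)\,\mathbf 1\{w\le2s\}.
$$

Let $D(s,t)$ and $F(s,t)$ be the sums of these two functions over all items. An octave with $0\le i\le3\log N$ is *rich* if

$$
D(s,t)\ge cF(s,t)+A\log(16st)\quad\text{for all }t\in[1/(8s),N^{10}], \tag{5}
$$

and *poor* otherwise. The constant $c<1$ is fixed in Lemma 3, and $A$ in Lemma 6.

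Put $B=1+1/c$. At $t=1/(8s)$, condition (5) gives $c\sum_{w_j\le2s}w_j^2\le\sum_{w_j\le s/2}w_j^2$. Hence $c(S_{i-1}-S_{i+1})\le S_{i+1}$, that is,

$$
S_{i-1}\le B\,S_{i+1}\quad\text{for every rich octave }i. \tag{6}
$$

**Lemma 3.** *There is $c=c(\nu)>0$ such that, for every constant $A$, with probability at least $1-1/N$ the poor octaves contain $O(\log N)$ items in total.*

*Proof.* Let $R=10\log N+4$. A *scheme* is a family of disjoint nonempty integer intervals $[i,i+\ell)\subseteq[0,R)$, each with $s=2^{-i}$ and a frequency $t\in[2^{i+\ell-4},2^{i+\ell-3}]$. Let $\alpha$ and $\omega$ be the sums of $\alpha_{s,t}$ and $\omega_{s,t}$ over its intervals.

We have $0\le\alpha\le\omega\le3$. Indeed, for a weight in octave $h$, at most two intervals meet $\{h,h+1\}$. Later intervals contribute nothing, and earlier ones contribute at most $\sum4^{i+\ell-3-h}<1$.

*Step 1: an exponential moment.* Fix a scheme and one variable $v=v_l$. Let $Z$ be the sum of $\lambda\omega-\alpha$ over the items of $v$. We claim that $\mathbb E e^{\lambda Z}\le1$ for a small constant $\lambda=\lambda(\nu)$ with $7\lambda\le2^{-17}$.

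Let $\bar\alpha_\gamma$ and $\bar\omega_\gamma$ be the averages of $\alpha(Jv)$ and $\omega(Jv)$ over $J\in\{0,\dots,\gamma\}$. Given $v$, the pairs of items are independent. The contribution of a pair to $Z$ is bounded in absolute value by its $\omega$-sum, which is at most 6. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$
\mathbb E[e^{\lambda Z}\mid v]\le\exp\Big(2\lambda\sum_\gamma(7\lambda\bar\omega_\gamma-\bar\alpha_\gamma)\Big). \tag{7}
$$

We will use that, for $0<u\le1/2$ and integer $M\ge1$,

$$
\sum_{J=0}^M\|Ju\|^2\ge\frac M{128}\min(1,M^2u^2). \tag{8}
$$

To see this, let $q=\min(\lceil M/2\rceil,\lfloor1/(2u)\rfloor)$, so that $\|qu\|\ge\min(Mu/2,1/4)$. There are at least $M/2$ pairs $(J,J+q)$ in the range. Each contributes at least $\|qu\|^2/2$, and each index is used at most twice.

Consider the contribution of a single interval to (7). Put $u=\|tv\|$, $M=\min(\gamma,\lfloor2s/v\rfloor)$ and $M'=\min(\gamma,\lfloor s/(2v)\rfloor)$. Then $M\le8\max(M',1)$ and, by (8),

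$$
\bar\omega_\gamma\le\frac{M\min(1,M^2t^2v^2)}{\gamma+1},\qquad \bar\alpha_\gamma\ge\frac{M'\min(1,M'^2u^2)}{128(\gamma+1)}.
$$

If $v>2s$, both averages vanish. If $v\le1/(16t)$, then $u=tv$ and $M'\ge1$, so $\bar\alpha_\gamma\ge2^{-16}\bar\omega_\gamma$. The same inequality holds whenever $M'u\ge1$.

Call the interval *critical* if $1/(16t)<v\le2s$. For a critical interval, the terms with $M'u<1$ have $\bar\omega_\gamma\le\min(1,8/(u\gamma))$. These bounds sum to at most $\log(8/u)+4\le12\ln(1/u)$.

The term $\gamma=1$ has $\bar\alpha_1=\alpha_{s,t}(v)/2$. The interval therefore contributes to the sum in (7) at most

$$
84\lambda\ln(1/\|tv\|)\,\mathbf 1\{\text{critical}\}-\alpha_{s,t}(v)/4.
$$

If $v$ lies in octave $h$, every critical interval meets $\{h-1,h,h+1\}$, so there are at most three. Let $\Xi$ be the largest value of $\ln(1/\|tv\|)$ among them, or 0 if there is none. For $p,q\ge0$ we have $e^{p-q}\le(e^p-1)+e^{-q}$. By this and convexity, (7) is at most

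$$
e^{504\lambda^2\Xi-\lambda\alpha(v)/2}\le1+1008\lambda^2(e^{\Xi/2}-1)-\lambda\alpha(v)/4.
$$

The claim follows for small $\lambda$ once we show, for each interval, that

$$
\mathbb E\big[\|tv\|^{-1/2}\mathbf 1\{\text{critical}\}\big]=O\big(\mathbb E\,\alpha_{s,t}(v)\big).
$$

It suffices to check this for a density proportional to $v^\nu$ on $(0,z)$. Put $u_0=t\min(z,2s)$. The left side vanishes unless $u_0>1/16$. In that case, up to a common factor, it is at most $\int_0^{u_0}\|x\|^{-1/2}x^\nu dx=O(u_0^{\nu+1})$. The expectation on the right is at least $\int_{u_0/8}^{u_0/4}\|x\|^2x^\nu dx=\Omega(u_0^{\nu+1})$.

*Step 2: a union bound.* Let $\zeta$ be a constant power of two with $128\zeta^2\le\lambda/4$. There are at most $3^R(2/\zeta)^R=N^{O(1)}$ schemes in which every frequency is a multiple of the corresponding $\zeta/s$. By independence over $l$ and Markov's inequality, with probability at least $1-1/N$ all of them satisfy

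$$
\lambda\sum_j\omega(w_j)\le\sum_j\alpha(w_j)+O(\log N). \tag{9}
$$

*Step 3: covering the poor octaves.* Set $c=\lambda/8$. Take the first poor octave $i$ and a frequency $t$ that violates (5). Form the interval $[i,i+\ell)$ with $\ell=\lfloor\log(16st)\rfloor$. Repeat with the first poor octave beyond this interval, until all are covered.

Round each $t$ up to a multiple $t'$ of $\zeta/s$. This gives a scheme of the kind used in Step 2. For $w\le s/2$,

$$
\|t'w\|^2\le2\|tw\|^2+2\zeta^2(w/s)^2\le2\|tw\|^2+128\zeta^2\omega_{s,t'}(w).
$$

Since $F(s,t)\le F(s,t')$, it follows that $D(s,t')\le\frac\lambda2F(s,t')+4A\ell$. Summing over the intervals and using (9) gives $\sum_j\omega(w_j)=O(\log N)$. Every item in a covered octave has $\omega(w_j)\ge2^{-8}$. ∎

From now on, fix weights that satisfy the conclusion of Lemma 3.

### B. Finding the heaviest items

A *state* switches some items on or off and leaves a set $P$ unassigned. Let $r$ be 1 minus the weight switched on. Put $W=w(P)$, $d=\min(r,W-r)$ and $w_{\max}=\max_{j\in P}w_j$. The restricted function is $f_P(u)=\mathbf 1\{w(u)<r\}$ for $u\subseteq P$.

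The function $f_P$ is nonconstant exactly when $d>0$. In that case, $w_j>d$ exactly when some value of $j$ makes $f_P$ constant. Each of these conditions can be checked with a few queries. Assigning an item never increases $d$. A state is *reduced* if $d>w_{\max}$.

**Lemma 4.** *At a reduced state, $O(n^4)$ queries find a nonempty* top class *$H\subseteq P$ with two properties. Its items are strictly heavier than all other items of $P$, and at most one of them weighs at most $w_{\max}/2$.*

*Proof.* A *witness* for a pair $(j,h)$ is a set $u\subseteq P\setminus\{j,h\}$ with $f_P(u+j)=1$ and $f_P(u+h)=0$. It proves $w_j<w_h$. We mark $j$ when we find one.

For all distinct $j,j',h$, try as witnesses for $(j,h)$ all initial segments of $P\setminus\{j,j',h\}$ in index order, with and without $j'$.

Next, for each marked $j$ with a stored witness $u$ for $(j,h)$, and each other $j'\ne h$, try $u$ as a witness for $(j',h)$. If $j'\in u$, first replace it by $j$. This test succeeds whenever $w_{j'}\le w_j$. Repeat for newly marked items, and let $H$ be the set of items left unmarked. It contains the heaviest items and has the first property.

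Suppose that $j\ne j'$ and $w_j\le w_{j'}\le w_{\max}/2$, and let $h$ be a heaviest item. Take the first initial segment $u$ with $w(u)+w_{j'}>r-w_h$. It exists because $W-w_j>r$. Also $w(u)+w_{j'}<r$, since $w_{j'}<r$ and each step adds at most $w_h$.

If $w(u)+w_{j'}+w_j<r$, then $u+j'$ is a witness for $(j,h)$. Otherwise $w(u)+w_h>r$ and $w(u)+w_j<r$, so $u$ is one. In both cases $j\notin H$. ∎

### C. Descent

Fix a set $y$ with $|w(y)-1|>1/N$. We describe a decoder that builds a suitable cell for $y$ from $O(\log N)$ bits of *advice*. The advice may depend on the weights, on $y$ and on the decoder's random bits. At the end we try all advice strings.

Consider a reduced state that agrees with $y$ and in which $P$ contains every item of weight at most $w_{\max}$. Then $W\ge|w(y\cap P)-r|>1/N$, so $d>w_{\max}>N^{-2}$.

Let $i_0\ge0$ be the octave of $w_{\max}$. Let $M_i$ be the total weight of the items of $P$ that weigh at most $2^{-i}$. Thus $M_{i_0}=W\ge2d$, and $M_i=S_i$ for $i>i_0$. Put

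$$
\mathcal I=\{i\ge i_0:\ M_i\ge3d/2,\ \ M_{i+1}<2d\}.
$$

This is a nonempty interval. Its elements are at most $3\log N$, because $M_i\le N2^{-i}$. We call the state *measurable* if $\mathcal I$ contains a rich octave.

**Lemma 5.** *With $O(\log N)$ advice bits and $N^{O(1)}$ queries, the decoder reaches a state that agrees with $y$ and either is measurable or has constant $f_P$.*

*Proof.* Start with no item assigned, and stop as soon as one of the two conditions holds. There are two kinds of move.

- At a state that is not reduced, take the first item with $w_j>d$. Give it the value that keeps $f_P$ nonconstant. If there is no such value, or if $y$ disagrees, then the value in $y$ makes $f_P$ constant and this is the last step.
- At a reduced state, find the top class. Assign its items in index order, reading their values in $y$ from the advice.

The advice also gives the number of assignments, the last value and the reason for stopping. This takes $O(\log N)$ bits. By Lemma 4 and the monotonicity of $d$, at every reduced state visited, $P$ contains all items of weight at most $w_{\max}$.

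It remains to encode the values read on top classes. A *stage* consists of the classes found with a given value of $i_0$. Let $W,d,M_i,\mathcal I$ refer to its first state, which is not measurable, and put $k=d2^{i_0}>1/2$.

All items read in the stage, except at most one, weigh more than $2^{-i_0-2}$. Indeed, a class contains at most one lighter item, and such a class ends the stage. The string read therefore has length at most $5kW/d$.

If $d=r$, the string contains at most $4k+2$ ones, since $f_P$ becomes constant once a weight above $r$ is switched on. If $d=W-r$, the same bound holds for zeros. So there are at most $18k$ runs. Encode each run by its symbol and the Elias code of its length [19]. By concavity of the logarithm, the stage costs $O(k\log(W/d))$ bits.

Let $h$ be the first index in $[i_0,\min\mathcal I]$ with $M_h>BM_{h+1}$, or $h=\min\mathcal I$ if there is none. Then $M_h\ge2d$ and $W\le B^{h-i_0}M_h$. Let $\Pi$ be the total weight of the poor octaves of index at least $h$.

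- If $M_h>BM_{h+1}$, then $h$ is poor by (6), and $\Pi\ge M_h/2$.
- Otherwise $h=\min\mathcal I$ and $M_h\le2Bd$. All octaves in $\mathcal I$ are poor, and together they weigh at least $2d-3d/2$.

In both cases $\Pi\ge M_h/(4B)$. Hence

$$
d\log(W/d)\le d(h-i_0)\log B+d\log(M_h/d)=O\big((1+h-i_0)\Pi\big).
$$

The cost of the stage is therefore

$$
O\Big(\sum_{i\ge i_0,\ i\text{ poor}}(1+i-i_0)\,2^{i_0-i}\,m_i\Big).
$$

Different stages have different values of $i_0$. The total is $O(\sum_{i\text{ poor}}m_i)=O(\log N)$, by Lemma 3. ∎

If $f_P$ is constant, the decoder outputs the cell of all completions of the state. The next lemma handles the other case.

### D. Measuring

**Lemma 6.** *From a measurable state, the decoder uses $N^{O(1)}$ queries. With probability at least $1/3$, some further $O(\log N)$ advice bits make it output a cell that contains $y$ and on which $f$ is constant.*

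*Proof.* Taking complements within $P$ exchanges $r$ with $W-r$ and negates $f_P$. With one advice bit we may therefore assume $r=d$. Let $i\in\mathcal I$ be rich, and put $s=2^{-i}$ and $\tau=N^{-4}$.

*Step 1: a pool of light items.* Temporarily switch off successive top classes until no remaining item weighs more than $2s$. A class removed in this way contains at most one item of weight at most $s$, and if it does, it is the last class removed. Each class is found at a reduced state, since the remaining weight is at least $M_i>r$ plus the largest remaining weight.

The advice gives the number of classes and names the exceptional item, which is put back. The resulting pool $\Lambda\subseteq P$ contains every item of $P$ of weight at most $s$, and none of weight above $2s$. In particular, it contains all items of weight at most $s/2$. By (6),

$$
3r/2\le w(\Lambda)\le S_{i-1}\le BM_{i+1}<2Br. \tag{10}
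$$

We now return to the measurable state.

*Step 2: dense subset sums.* Put $\varepsilon=1/(128B)$. Independently place each item of $\Lambda$ in $U_1$ with probability $\varepsilon$, in $U_2$ with probability $\varepsilon$, and otherwise in neither. For $U\in\{U_1,U_2\}$ let $\varphi_U(t)=\prod_{j\in U}\cos(\pi tw_j)$. Put

$$
V=\sum_{w_j\le2s}(w_j/s)^2\le4N,\qquad t_0=\frac1{8s},\qquad t_1=\frac{t_0}{\sqrt{1+V}}.
$$

We have $|\cos\pi x|\le1-4\|x\|^2$, and $F(s,t)\ge V/64$ for $t\ge t_0$. So (5) gives, for $t_0\le t\le N^{10}$,

$$
\mathbb E|\varphi_U(t)|\le e^{-4\varepsilon D(s,t)}\le e^{-\varepsilon cV/16}(16st)^{-4\varepsilon A}.
$$

Fix $A$ so large that the integral of the right side over $[t_0,\infty)$ is at most $t_1/64$ for every $V\ge0$. By Markov's inequality and (10), with probability at least $1/2$ both sets satisfy

$$
w(U)\le r/8,\qquad\int_{t_0}^{N^{10}}|\varphi_U(t)|\,dt\le t_1/8. \tag{11}
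$$

Assume (11). Let $Y$ be the weight of a uniformly random subset of $U$, minus $w(U)/2$. For $|z|\le s$, Fourier inversion of the triangle function gives

$$
\Pr(|Y-z|<\tau)\ge\mathbb E\Big(1-\frac{|Y-z|}\tau\Big)_+=2\tau\int_0^\infty\Big(\frac{\sin\pi\tau t}{\pi\tau t}\Big)^2\varphi_U(t)\cos(2\pi zt)\,dt.
$$

The integrand is nonnegative on $[0,t_0]$. On $[0,t_1]$ it is at least $1/2$, because its three factors are at least $0.94$, $1-\pi^2/128$ and $\cos(\pi/4)$. The range $[t_0,N^{10}]$ is controlled by (11), and the rest contributes at most $N^{-2}$ in absolute value. Since $t_1\ge1/(8\sqrt{1+4N})$, for large $N_0$ we obtain

$$
\Pr(|Y-z|<\tau)\ge2\tau\big(t_1/2-t_1/8-N^{-2}\big)\ge N^{-5}.
$$

Sample $N^6$ subsets of each $U$, and take a union bound over the multiples of $\tau$ in $[-s,s]$. With overall probability at least $1/3$, (11) holds and, for both sets, every $z\in[-s,s]$ is at distance less than $2\tau$ from a sampled value of $Y$. Assume this event.

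*Step 3: groups.* If $w(y\cap P)<r$, put $P'=P$. Otherwise let $P'$ be the shortest initial segment of $P$ with $w(y\cap P')>r+N^{-2}$. In both cases $w(y\cap P')\le3r$.

Cut $P'$ greedily into intervals $G$, each either a singleton or such that

$$
w(y\cap G)+w(\Lambda\cap G)\le r/4.
$$

By (10), $O(1)$ intervals suffice. The advice gives their endpoints and the values of $y$ on the singletons. Split each other interval into its part in $U_1$ and the rest. Each resulting *group* $G$ is disjoint from some $U\in\{U_1,U_2\}$.

*Step 4: a ruler for a group.* A *mark* is the union of a sampled subset of $U$ and an initial segment of $\Lambda\setminus(U\cup G)$. These segments have weights that run from 0 to at least $3r/2-r/8-r/4>r$, in steps of at most $2s$. Hence every $z\in[r/2,r]$ is at distance less than $2\tau$ from the weight of a mark.

The *reading* of $u\subseteq G$ is the number of marks $m$ with $f_P(u\cup m)=1$. It costs $N^{O(1)}$ queries and is nonincreasing in $w(u)$. We claim that

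$$
\text{if }u,u'\text{ have equal readings and }w(u)\le0.3r,\text{ then }|w(u)-w(u')|\le4\tau. \tag{12}
$$

Indeed, if $w(u')>w(u)+4\tau$, a mark near $r-w(u)-2\tau$ is counted for $u$ but not for $u'$. If $w(u')<w(u)-4\tau$, a mark near $r-w(u)+2\tau$ is counted for $u'$ but not for $u$.

*Step 5: representatives.* Process the items of $G$ in order, starting with the single representative $\emptyset$. At item $j$, take the readings of $u$ and $u+j$ for all current representatives $u$. Keep one of these sets for each reading that occurs. There are always $N^{O(1)}$ representatives.

Any subset of $G$ can now be followed through this process. At each step, add $j$ if it belongs to the subset, and replace the result by the representative with the same reading.

Recall that $w(y\cap G)\le r/4$, and note that $8n\tau<r/20$. By forward induction with (12), the final representative of $y\cap G$ has weight within $4n\tau$ of $w(y\cap G)$. By backward induction with (12), every subset with this final representative has weight within $4n\tau$ of it. The advice names this representative for each group.

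Output the cell of all completions of the state that agree with $y$ on the singletons and have the same final representative as $y$ in every group. It contains $y$. On $P'$, its members have weight within $O(N^{-3})<N^{-2}$ of $w(y\cap P')$. By the choice of $P'$, they all lie on the same side of the threshold as $y$. ∎

### E. End of the proof

Draw the decoder's random bits $6N$ times independently. For each draw, run the decoder on all $N^{O(1)}$ advice strings. Abandon any run that reaches an undefined step or exceeds its query bound, and output all the cells obtained. This proves the first assertion of Theorem 1.

Given the event of Lemma 3, Lemmas 5 and 6 show that a fixed $y$ with $|w(y)-1|>1/N$ is missed with probability at most $(2/3)^{6N}$. There are at most $2^N$ such sets. The total failure probability is therefore at most $1/N+2^N(2/3)^{6N}\le2/N$. ∎
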